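# THE BREAKDOWN POINT OF ℓ₁-REGRESSION IS OPTIMAL IN FACTORIAL EXPERIMENTS WITH MANY LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a hierarchical analysis of variance model in a complete, equally replicated factorial experiment in which every factor has at least 64 levels. We prove that, when only the responses are contaminated, ℓ₁-regression has the highest finite sample breakdown point of any regression equivariant estimator. Its value is $\lceil D/2\rceil/n$, where $D$ is the smallest number of runs in a cell of the model. The number of factors and the order of the interactions are arbitrary. The formula extends to a class of unbalanced designs that includes, with high probability, randomized designs of size polynomial in the number of parameters. The proof rests on a sharp moment inequality: for $k\ge 64$, every sum $f$ of functions of at most $d$ coordinates of $\{1,\dots,k\}^m$ satisfies $\|f\|_3\le k^{2d/3}\|f\|_1$. Some condition on the levels is needed, since for two-level factors ℓ₁-regression can miss the optimum by a factor exponential in $d$.

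**Key words.** ℓ₁-regression, breakdown point, factorial designs, interactions, robust designs, moment comparison

**AMS subject classifications.** 62F35, 62K15, 60E15, 90C05

## 1. Introduction.

Giloni and Padberg [6] studied the breakdown point $\alpha(\ell_1,\mathbf y|\mathbf X)$ of ℓ₁-regression when the design matrix $\mathbf X$ is fixed and only the responses can be contaminated. They expressed it through the $s$-stability of $\mathbf X$ and computed it by mixed-integer programming. Their motivation was the planned experiment. For such an experiment one would like to read the breakdown point off the plan, and to know whether any other estimator could do better.

In general, ℓ₁-regression is markedly less robust than the best nonconvex estimators [15]. We show that it loses nothing in factorial experiments with many levels, whatever the number of factors and whichever hierarchical set of interactions is fitted. In these experiments a single linear program attains the optimal breakdown point, and that breakdown point is found by counting the runs in the smallest cell. Optimality was previously known for two-way tables [8, 18].

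Section 2 contains the proof, including a sharp moment inequality of independent interest, and discusses earlier work. Section 3 treats randomized designs, designs with few factors, and two-level designs.

### 1.1. Factorial designs.

There are $m$ factors. Factor $i$ has a finite set $\Omega_i$ of levels, with positive probabilities $\pi_i(j)$, $j\in\Omega_i$. Let $\mu$ be the product measure on $\Omega=\prod_i\Omega_i$, and let $\|f\|_r=(E_\mu|f|^r)^{1/r}$. In the balanced case each $\pi_i$ is uniform.

A *hierarchical model* is a nonempty family $\Delta$ of sets of factors, called *terms*, that is closed under taking subsets. Its regression functions form the space

$$V_\Delta=\Big\{\sum_{F\in\Delta}f_F(x_F)\Big\},$$

where $x_F=(x_i)_{i\in F}$ and the real functions $f_F$ are arbitrary. A *cell* is a set $C=\{x\in\Omega:x_F=z\}$ with $F\in\Delta$. We call $F$ its *index set*. In particular, $\Omega$ is a cell, and the indicator of every cell lies in $V_\Delta$.

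A *design* is a list of $n$ points of $\Omega$, called *runs*; repetitions are allowed. We write $\sum_C$ for a sum over the runs in $C$. The design is *representative* if

$$0.99\,n\,E_\mu[1_C|f|^r]\;\le\;\sum_C|f|^r\;\le\;1.01\,n\,E_\mu[1_C|f|^r] \tag{1}$$

for every cell $C$, every $f\in V_\Delta$, and $r\in\{1,3\}$. A complete factorial with equal replication is representative for the uniform measure. Much smaller examples are given in section 3.1.

The design matrix $\mathbf X$ is obtained by evaluating a basis of $V_\Delta$ at the runs. By (1), it has full column rank $p=\dim V_\Delta$. Let $D$ be the smallest number of runs in a cell, and put

$$K_i=\max\Big\{64,\ \frac1{\min_j\pi_i(j)}\Big\},\qquad K_F=\prod_{i\in F}K_i,\qquad W=\max_{F\in\Delta}K_F, \tag{2}$$

$$B=\min\{D/2,\ 0.505\,n/W\}.$$

**THEOREM 1.** *For every hierarchical model and every representative design,*

$$\frac{\lceil B\rceil}{n}\le\alpha(\ell_1,\mathbf y|\mathbf X)\le\frac{\lceil D/2\rceil}{n},$$

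*and the upper bound holds for every regression equivariant estimator.*

*Suppose in addition that the maximum $W$ in (2) is attained by a term each of whose factors has a level of probability at most $1/64$. Then*

$$\alpha(\ell_1,\mathbf y|\mathbf X)=\frac{\lceil D/2\rceil}{n}. \tag{3}$$

*In this case the $s$-stability of $\mathbf X$ is $\lceil D/2\rceil-1$ and its $q$-strength is $\lfloor D/2\rfloor$.*

**COROLLARY 1.** *In a complete, equally replicated $k_1\times\dots\times k_m$ factorial with all $k_i\ge64$, ℓ₁-regression has the highest possible breakdown point for every hierarchical model $\Delta$. Its value is*

$$\frac1n\Big\lceil\frac n{2W}\Big\rceil,\qquad\text{where } W=\max_{F\in\Delta}\prod_{i\in F}k_i .$$

## 2. The breakdown point in factorial experiments.

### 2.1. Breakdown point.

The conditional breakdown point of an estimator [3] is the smallest fraction of the responses whose replacement can make the estimate arbitrarily large. As in [6], ℓ₁-regression is said to break down if some optimal solution does.

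We use the following criterion [7, 15], [6, Theorems 2 and 3 and section 2.3]. For a set $A$ of runs and a nonzero $f\in V_\Delta$, consider the inequality

$$\sum_A|f|\le\frac12\sum_\Omega|f|. \tag{4}$$

The $q$-strength is the largest $q$ such that (4) holds for all such $f$ whenever $|A|\le q$. The $s$-stability is the largest $s$ such that (4) holds strictly for all such $f$ whenever $|A|\le s$. Then $\alpha(\ell_1,\mathbf y|\mathbf X)=(s+1)/n$.

An estimator $T$ is *regression equivariant* if $T(\mathbf y+\mathbf X\boldsymbol\beta)=T(\mathbf y)+\boldsymbol\beta$. The upper bound in Theorem 1 is standard [16]. Split the runs of a smallest cell $C$ into two sets $A_1,A_2$, each of size at most $\lceil D/2\rceil$. The data vectors $\mathbf y+t1_{A_1}$ and $\mathbf y-t1_{A_2}$ differ by $t1_C$, which lies in the column space of $\mathbf X$. The two estimates therefore cannot both stay bounded as $t\to\infty$. For ℓ₁-regression, taking $f=1_C$ in (4) gives

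$$s\le\lceil D/2\rceil-1,\qquad q\le\lfloor D/2\rfloor. \tag{5}$$

The work lies in showing that no other regression function is worse than the indicator of a cell.

### 2.2. A sharp moment inequality.

In this subsection the $K_i$ are any numbers satisfying

$$K_i\ge64\qquad\text{and}\qquad \pi_i(j)\ge1/K_i\ \text{ for all } j\in\Omega_i,$$

and $W$ is any positive number. Let $V(W)$ consist of all sums of functions $f_F(x_F)$ with $K_F\le W$. Since $K_\emptyset=1$, we have $V(W)=\{0\}$ when $W<1$. The functions may take values in any normed space, with norm $|\cdot|$.

**THEOREM 2.** *Every $f\in V(W)$ satisfies $\|f\|_3\le W^{2/3}\|f\|_1$.*

By Hölder's inequality it follows that $\|f\|_r\le W^{1-1/r}\|f\|_1$ for $1\le r\le3$. Equality holds if $f\in V(W)$ is the indicator of a set of measure $1/W$. In particular, for $k\ge64$ and $d\le m$, the constant $k^{d(1-1/r)}$ is best possible for sums of functions of at most $d$ coordinates of $\{1,\dots,k\}^m$.

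Fix $W$ and write

$$L(g)=\|g\|_1,\qquad Q(g)=W^{-2/3}\|g\|_3 .$$

The theorem asserts that $Q\le L$ on $V(W)$.

Let $I$ be a nonempty set of factors and let $x$ be an assignment of levels to them. The *section* $f_x$ is the resulting function of the other factors. If $x$ has the product distribution, then

$$E\,L(f_x)=L(f),\qquad E\,Q(f_x)^3=Q(f)^3,\qquad E\,Q(f_x)\le Q(f). \tag{6}$$

Put $K=\min_{i\in I}K_i$. In a difference $f_x-f_{x'}$, the summands that do not involve $I$ cancel, and every other summand loses at least one factor. Hence $f_x-f_{x'}\in V(W/K)$. If Theorem 2 is known for the factors outside $I$, we obtain

$$Q(f_x-f_{x'})\le K^{-2/3}\big(L(f_x)+L(f_{x'})\big). \tag{7}$$

Now use the triangle inequality, average over $x'$, and apply (6). Since $K^{-2/3}\le1/16$, this gives

$$Q(f_x)\le Q(f)+\tfrac1{16}\big(L(f_x)+L(f)\big). \tag{8}$$

The next lemma says that a function close to extremal must be large on one level of one factor.

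**LEMMA 1.** *Assume Theorem 2 for every proper subset of the factors. Let $f\in V(W)$ be nonconstant, with $Q(f)\ge\frac34L(f)$. Then there are a factor $i$ and a level $j\in\Omega_i$ such that the section $f_j$ at $x_i=j$ satisfies $L(f_j)>7L(f)$.*

*Proof.* Number the factors so that $K_1\ge\dots\ge K_m$. Normalize $L(f)=1$ and put $R=Q(f)\ge3/4$. Since $f$ is nonconstant, $W\ge64$.

We choose levels $x_1,\dots,x_m$ one at a time so that the sections $g_t=f_{x_1,\dots,x_t}$ satisfy

$$a_t:=L(g_t)>0,\qquad Q(g_t)^3\ge R^3a_t. \tag{9}$$

This holds for $g_0=f$. If it holds for $g_{t-1}$, then by (6) the average of $Q^3-R^3L$ over the sections of $g_{t-1}$ in factor $t$ is nonnegative. Zero sections contribute nothing to this average, so some nonzero section satisfies (9).

The last section $g_m$ is a constant, so $Q(g_m)=W^{-2/3}a_m$. By (9), $a_m\ge R^{3/2}W>2$. Let $t\ge1$ be the first index with $a_t>2$, and put $z=a_t^{1/3}$.

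We first show that $a_t$ is far above 2. By (8) and (9), $Rz\le R+(z^3+1)/16$. Since $R\ge 3/4$, it follows that

$$z-1-\frac{z^3+1}{12}\le0 .$$

The left side is concave for $z>0$. It equals $2^{1/3}-5/4>0$ at $z=2^{1/3}$, and it equals $1/324$ at $z=8/3$. As $z>2^{1/3}$, we must have $z>8/3$. Thus

$$Q(g_t)>\tfrac83R. \tag{10}$$

We now show that this jump is already visible when factor $t$ alone is fixed. Put $j=x_t$, and let $f_j$ be the section of $f$ at level $j$ of factor $t$. We claim that

$$Q(g_t)\le\tfrac34+Q(f_j). \tag{11}$$

If $t=1$, then $g_t=f_j$ and there is nothing to prove. Otherwise let $x=(x_1,\dots,x_{t-1})$, and let $x'$ be any assignment to the same factors. The function $f_{x,j}-f_{x',j}$ is a section of $f_x-f_{x'}$ at a level of probability at least $1/K_t$. By (6) and (7),

$$Q(f_{x,j}-f_{x',j})\le K_t^{1/3}K_{t-1}^{-2/3}\big(a_{t-1}+L(f_{x'})\big)\le\tfrac14\big(2+L(f_{x'})\big),$$

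where we used $K_{t-1}\ge K_t\ge64$ and $a_{t-1}\le2$. Add $Q(f_{x',j})$ and average over $x'$. Since $E\,L(f_{x'})=1$ and $E\,Q(f_{x',j})\le Q(f_j)$, we obtain (11).

Finally, (10), (11), and (8) with $I=\{t\}$ give

$$\tfrac83R<\tfrac34+R+\tfrac1{16}\big(L(f_j)+1\big).$$

Hence $(L(f_j)+1)/16>\frac53R-\frac34\ge\frac12$, that is, $L(f_j)>7$. □

*Proof of Theorem 2.* We use induction on the total number $\sum_i|\Omega_i|$ of levels. Constant functions satisfy the theorem, which covers $m=0$. Suppose that $Q(f)>L(f)$. By the induction hypothesis, Lemma 1 applies and gives $i$ and $j$ with $a:=L(f_j)>7L(f)$. Write

$$\pi=\pi_i(j),\qquad K=K_i,\qquad \kappa=K^{-2/3}.$$

Then $1/K\le\pi<1/7$.

Delete level $j$ of factor $i$ and condition $\pi_i$ on the remaining levels. Their probabilities increase, so the same numbers $K_1,\dots,K_m$ remain admissible. Let $f^*$ be the restriction of $f$ to this smaller space, and let $w=L(f^*)$. By induction, $Q(f^*)\le w$. With $b=a-w$ we have

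$$L(f)=w+\pi b,\qquad b\ge 6w .$$

Compare $f_j$ with the other sections in factor $i$ by (7), and average over them. This gives

$$Q(f_j)\le Q(f^*)+\kappa(a+w)\le cw+\kappa b,\qquad c:=1+2\kappa\le\tfrac98 .$$

Therefore

$$\begin{aligned}Q(f)^3&\le(1-\pi)w^3+\pi(cw+\kappa b)^3\\&=w^3+\pi\big[(c^3-1)w^3+3c^2\kappa w^2b+3c\kappa^2wb^2+\kappa^3b^3\big].\end{aligned}$$

We compare the bracket with $3w^2b+3\pi wb^2+\pi^2b^3$, using the three estimates

$$(c^3-1)w^3+3c^2\kappa w^2b\le(0.43+0.24)w^2b,\qquad c\kappa^2\le\frac9{32K}\le\pi,\qquad \kappa^3=K^{-2}\le\pi^2 .$$

They give $Q(f)^3\le(w+\pi b)^3=L(f)^3$, a contradiction. □

The conclusion of Lemma 1 is now available unconditionally.

*Example* 1. It is essential that the right side of Theorem 2 is an $L_1$-norm. On $\{1,\dots,k\}^m$ with $k\ge 64$, let $f$ be the average of the indicators of the $m$ coordinate lines through one point. Then $f\in V(W)$ with $W=k^{m-1}$, and

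$$\|f\|_r^r=k^{-m}\big(1+(k-1)m^{1-r}\big).$$

For fixed $1<r<3$, the ratio $\|f\|_3/\|f\|_r$ is asymptotic to $(kW)^{1/r-1/3}$ as $m\to\infty$. So the analogous inequality $\|f\|_3\le W^{1/r-1/3}\|f\|_r$ is false. □

### 2.3. The exact breakdown point.

We return to real functions and to the numbers in (2). Theorem 2 and Hölder's inequality alone would determine the breakdown point only up to a constant factor. A second induction removes that factor.

**THEOREM 3.** *Let the design be representative. If $u$ assigns weights in $[0,1]$ to the runs and $\sum_\Omega u\le B$, then*

$$\sum_\Omega u|f|\le\frac12\sum_\Omega|f|\qquad\text{for all } f\in V_\Delta .$$

*Proof.* For $F\in\Delta$, let $V_F$ consist of the sums of functions $f_G(x_G)$ with $G\cap F=\emptyset$ and $G\cup F\in\Delta$. Put $W_F=W/K_F$. Then $V_F\subseteq V_\Delta$ and $V_F\subseteq V(W_F)$. For a cell $C$ with index set $F$, put $N_C=n\mu(C)$. Since $\mu(C)\ge1/K_F$,

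$$B\le0.505\,N_C/W_F. \tag{12}$$

A function $g\in V_F$ does not depend on $x_F$, so $E_\mu[1_C|g|^r]=\mu(C)\|g\|_r^r$. Suppose that weights $u$ in $[0,1]$ satisfy $\sum_Cu\le\theta N_C/W_F$. Then Hölder's inequality, (1), and Theorem 2 give

$$\sum_Cu|g|\le\varphi(\theta)\,N_C\,W_F^{-2/3}\|g\|_3\le\varphi(\theta)\,N_C\|g\|_1, \tag{13}$$

where $\varphi(\theta)=1.01^{1/3}\theta^{2/3}$. We will need the values

$$\varphi(0.505)<0.637,\qquad\varphi(2/9)<0.369,\qquad\varphi(0.283)<0.433 .$$

We prove the following claim by downward induction on $|F|$. The case $F=\emptyset$ is the theorem.

*Claim. If $C$ is a cell with index set $F$, $f\in V_F$, and $u$ takes values in $[0,1]$ with $\sum_Cu\le B$, then $\sum_Cu|f|\le\frac12\sum_C|f|$.*

Suppose that the claim fails for $C$ but holds for all cells with larger index sets. By (1), $\sum_C|\cdot|$ is a norm on $V_F$. Hence the ratio $\sum_Cu|f|/\sum_C|f|$ attains a maximum $\lambda>1/2$ over all admissible $u$ and all nonzero $f\in V_F$. Fix a maximizing pair $(u,f)$ and write $N=N_C$.

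The function $f$ is nonconstant, because $C$ contains at least $D\ge2B$ runs. Moreover, $W_F^{-2/3}\|f\|_3\ge\frac34\|f\|_1$. Indeed, otherwise (12), (13), and (1) would give

$$\sum_Cu|f|\le0.478\,N\|f\|_1<\frac12\sum_C|f| .$$

By Lemma 1, applied with $W_F$, there is a section $f_j$ at $x_i=j$ with $a:=\|f_j\|_1>7\|f\|_1$. In particular, $f$ depends on factor $i$, so $i\notin F$ and $F'=F\cup\{i\}\in\Delta$. Among the sections of $f$ in factor $i$, let $f_0$ be one of smallest $L_1$-norm, and call that norm $a_0$. Then $a>7a_0$. Define

$$C'=C\cap\{x_i=j\},\qquad \pi=\pi_i(j),\qquad h=f_j-f_0,\qquad \tilde f=f-1_{\{x_i=j\}}h .$$

Here $C'$ is a cell with index set $F'$ and $N_{C'}=\pi N$. Also $h\in V_{F'}$ and $\tilde f\in V_F$. The function $\tilde f$ equals $f$ on $C\setminus C'$ and equals $f_0$ on $C'$. Every section of $\tilde f$ in factor $i$ is a section of $f$, so $\|\tilde f\|_1\ge a_0$. By (1),

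$$\sum_{C'}|f|\ge0.99\,\pi Na,\qquad \sum_{C'}|\tilde f|\le1.01\,\pi Na_0. \tag{14}$$

We distinguish two cases according to the weight that $u$ places on $C'$. Note that $N_{C'}/W_{F'}=\pi K_iN/W_F$.

*Case* 1: $\sum_{C'}u\le\frac29\pi K_iN/W_F$. Applying (13) to $h$ on $C'$ gives

$$\sum_{C'}u|h|\le0.369\,\pi N(a+a_0).$$

On the other hand, (14) and $a>7a_0$ give

$$\sum_C|f|-\sum_C|\tilde f|\ge\pi N(0.99a-1.01a_0)>0.74\,\pi N(a+a_0).$$

Since $\lambda>1/2$ is the maximal ratio, we conclude that

$$\sum_Cu|f|\le\sum_Cu|\tilde f|+\sum_{C'}u|h|<\lambda\sum_C|\tilde f|+\lambda\Big(\sum_C|f|-\sum_C|\tilde f|\Big)=\lambda\sum_C|f| .$$

This contradicts the choice of $(u,f)$.

*Case* 2: $\sum_{C'}u>\frac29\pi K_iN/W_F$. By (12), $\pi K_i<2.28$, so $\pi<0.036$. Since $\pi K_i\ge1$, (12) also gives

$$\sum_{C\setminus C'}u<0.283\,N/W_F .$$

Apply (13) to $\tilde f$ with the weights $u1_{C\setminus C'}$. Together with (1) and (14), this yields

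$$\begin{aligned}\sum_{C\setminus C'}(2u-1)|f|&=2\sum_{C\setminus C'}u|\tilde f|-\sum_C|\tilde f|+\sum_{C'}|\tilde f|\\&\le(0.866-0.99)N\|\tilde f\|_1+1.01\,\pi Na_0\\&\le(-0.124+1.01\,\pi)Na_0 .\end{aligned}$$

On $C'$ we have $f=h+\tilde f$ and $|2u-1|\le1$. The induction hypothesis for $h$ on $C'$, together with (14), gives

$$\sum_{C'}(2u-1)|f|\le\sum_{C'}(2u-1)|h|+\sum_{C'}|\tilde f|\le1.01\,\pi Na_0 .$$

Adding the two estimates, we obtain

$$\sum_C(2u-1)|f|\le(-0.124+2.02\,\pi)Na_0\le0 .$$

This contradicts $\lambda>1/2$ and proves the claim. □

*Proof of Theorem 1.* Theorem 3 with $u=1_A$ gives (4) whenever $|A|\le B$. If $|A|<B$, we may instead take $u=1$ on $A$ and $u=\varepsilon$ elsewhere, for a small $\varepsilon>0$. Then

$$\sum_A|f|+\varepsilon\sum_{A^c}|f|\le\frac12\sum_\Omega|f| .$$

For $f\ne0$ this forces $\sum_{A^c}|f|>0$, so (4) is strict. Hence $s\ge\lceil B\rceil-1$ and $q\ge\lfloor B\rfloor$. With section 2.1, this proves the first assertion.

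Under the additional assumption, some cell has measure exactly $1/W$. By (1) with $f=1$, we get $D\le1.01\,n/W$, so $B=D/2$. The lower bounds on $s$ and $q$ then coincide with the upper bounds (5). □

Corollary 1 is the case of the uniform measure, in which $K_i=k_i$ and $D=n/W$.

### 2.4. Related work on $\alpha(\ell_1,\mathbf y|\mathbf X)$ and on moment comparison.

The criterion of section 2.1 was developed by He et al. [7], Mizera and Müller [15], and Giloni and Padberg [6]. The maximal breakdown point for a designed experiment is studied by Müller [16], and Mizera and Müller [15] show that certain nonconvex M-estimators attain it. Benyamini, Kroó, and Pinkus [1] study the same concentration problem in $L_1$-approximation. Malykhin and Ryutin [14] prove that Gaussian subspaces are asymptotically best for that problem. Their threshold of about $0.239$ is also the error correction threshold of Dwork, McSherry, and Talwar [4].

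The closest predecessors of Theorem 1 concern two factors. Hubert [8] proved that ℓ₁-regression has the maximal breakdown point in the additive model for a two-way table. Terbeck and Davies [18] determined the patterns of outliers that can be identified in such tables. These results need no condition on the numbers of levels. Example 2 below shows that a result for arbitrarily many factors does need one.

For many factors, the standard tool is hypercontractivity. Consider the complete $k^m$ factorial, $k\ge3$, with interactions up to order $d$. The logarithmic Sobolev constant of Diaconis and Saloff-Coste [2] gives $\|f\|_2^2\le(k-1)^{dk/(k-2)}\|f\|_1^2$, and hence

$$\alpha(\ell_1,\mathbf y|\mathbf X)\ge\tfrac14(k-1)^{-dk/(k-2)} .$$

The ratio of this bound to the optimum is below $1/2$, and for fixed $k$ it decays exponentially in $d$.

Sharp and nearly sharp moment comparison has been studied mainly for two-level factors and Gaussian variables; see Szarek [17], Ivanisvili and Tkocz [9], Eskenazis and Ivanisvili [5], and Ivanisvili and Xie [10]. On the two-level cube, indicators of cells are not extremal for the $L_2$–$L_1$ comparison in high degree [10]. Theorem 2 shows that with 64 or more levels they are extremal in every degree. We know of no earlier result of this kind.

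Three ideas in the proofs come from elsewhere. Lowering the degree by subtracting sections is the usual induction behind the Schwartz–Zippel lemma and the decoding of polynomial codes on grids [13]. The stopping time in Lemma 1 is of Calderón–Zygmund type. The principle that a function with large moments must have a large restriction underlies global hypercontractivity [11, 12].

## 3. Calculating the breakdown point of specific designs.

### 3.1. Randomized designs.

A complete factorial grows exponentially with the number of factors, but Theorem 1 does not need one. Put $P=\sum_{F\in\Delta}K_F$.

**PROPOSITION 1.** *There is an absolute constant $c$ such that, if $n\ge cP^{7/2}$, then $n$ runs drawn independently from $\mu$ form a representative design with probability at least $1-e^{-P}$.*

*Proof.* There are at most $P$ cells, and $p\le P$. Take an orthonormal basis of $V_\Delta$ adapted to the analysis of variance decomposition. The sum of the squares of its elements at a point $x$ is

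$$\sum_{F\in\Delta}\prod_{i\in F}\Big(\frac1{\pi_i(x_i)}-1\Big)\le P .$$

Thus $\|f\|_\infty^2\le P\|f\|_2^2$, which implies $\|f\|_\infty\le P\|f\|_1$ and $\|f\|_\infty\le\sqrt P\,\|f\|_3$. The same bounds hold for the restriction of $f$ to a cell $C$, under the conditional measure. Since $\mu(C)\ge1/P$,

$$\max_C|f|^r\le P^{5/2}E_\mu[1_C|f|^r]\qquad(r=1,3).$$

Let $\delta=10^{-3}$ and fix $C$, $r$, and $f$. By Chernoff's inequality, $\sum_C|f|^r$ lies within a factor $1\pm\delta$ of its mean, except with probability at most $2\exp(-\delta^2n/(3P^{5/2}))$.

On the space of restrictions to $C$, the unit sphere of the norm $(E_\mu[1_C|f|^r])^{1/r}$ has a $\delta$-net of at most $(3/\delta)^P$ points. Suppose that the estimate holds on this net. By the triangle inequality, the empirical seminorm $(n^{-1}\sum_C|f|^r)^{1/r}$ then lies in $[0.997,1.003]$ on the whole sphere, which gives (1). The total failure probability is at most

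$$4P(3/\delta)^P\exp\big(-\delta^2n/(3P^{5/2})\big),$$

and this is at most $e^{-P}$ when $c$ is large enough. □

Suppose that the $\pi_i$ are uniform and all $k_i\ge64$. Then $k_i\le(k_i-1)^{1.01}$ and $p=\sum_{F\in\Delta}\prod_{i\in F}(k_i-1)$, so $P\le p^{1.01}$. Hence (3) holds with high probability for a completely randomized design with $n\ge cp^4$ runs. The formula is exact even though the cell counts of such a design are unequal.

### 3.2. Designs with few factors.

When the number of factors is small relative to the number of levels, a direct argument applies without the threshold 64.

**PROPOSITION 2.** *Consider a complete, equally replicated $k^m$ factorial and a hierarchical model whose largest term has $d$ factors. If $(k/(k-1))^{m-d}\le2$, then (3) and the formulas for $s$ and $q$ in Theorem 1 hold with $D=n/k^d$.*

*Proof.* Put $r=m-d$. Fix $x^0\in\Omega$ and $f\in V_\Delta$, and let $\rho(x)$ be the Hamming distance from $x$ to $x^0$. Each summand of $f$ is independent of at least $r$ factors. Therefore

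$$\sum_{x\in\Omega}f(x)t^{\rho(x)}=(1+(k-1)t)^r\,G(t)$$

for a polynomial $G$ with $G(0)=f(x^0)$.

Let $c_j=\binom rj(k-1)^j$. Set $v_0=\dots=v_r=1$, and extend the sequence by requiring $\sum_{j=0}^rc_jv_{l+j}=0$ for all $l\ge1$. Since

$$\sum_{j<r}\frac{c_j}{c_r}=\Big(\frac k{k-1}\Big)^r-1\le1,$$

induction gives $|v_l|\le1$ for all $l$. Pairing the coefficients of the polynomial identity with $(v_l)$ yields

$$\sum_{x\in\Omega}f(x)v_{\rho(x)}=k^rf(x^0).$$

Hence $\|f\|_\infty\le k^d\|f\|_1$. This implies the inequality of Theorem 3 with $B=n/(2k^d)=D/2$, and we conclude as in the proof of Theorem 1. □

Table 1 lists some values for unreplicated complete factorials. Each is optimal among regression equivariant estimators.

**TABLE 1.** *Exact values of the $q$-strength, $s$-stability, and breakdown point.*

| Design | Model | $q$ | $s$ | Breakdown point | Source |
|---|---|---|---|---|---|
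| $5^4$ | main effects | 62 | 62 | $63/625$ | Proposition 2 |
| $4^4$ | interactions up to order 2 | 8 | 7 | $1/32$ | Proposition 2 |
| $64\times2^6$ | main effects | 32 | 31 | $1/128$ | Theorem 1 |
| $100^m$, $m>d$ | interactions up to order $d$ | $100^{m-d}/2$ | $100^{m-d}/2-1$ | $1/(2\cdot100^d)$ | Corollary 1 |

### 3.3. Two-level designs.

Consider the complete $2^m$ factorial, with levels $\pm1$ and all interactions up to order $d<m$. Every nonzero regression function is nonzero on at least a fraction $2^{-d}$ of the runs. The best equivariant breakdown point is therefore $2^{-d-1}$ [15, 16]. In general, ℓ₁-regression does not attain it.

*Example* 2. Take $m=6$, $d=1$, and $f=x_1+\dots+x_6$. Then $|f|$ equals 6 on 2 runs, 4 on 12 runs, 2 on 30 runs, and 0 elsewhere. The 14 largest values sum to 60, which is half of the total. Thus $\alpha(\ell_1,\mathbf y|\mathbf X)\le14/64$, whereas the optimum is $16/64$. □

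For large $d$ the gap is exponential. We use the familiar device of squaring a polynomial of half the degree; compare [10].

**PROPOSITION 3.** *In the complete $2^m$ factorial with all interactions up to order $d$ and $m\ge d^2$,*

$$\alpha(\ell_1,\mathbf y|\mathbf X)\le\exp(-d+19\sqrt d).$$

*Proof.* We may assume that $d>361$. Choose $\theta\in(0,\pi/2)$ with $\lambda:=m\sin^2\theta=d/2-8\sqrt d$, and put $G=\prod_i(\cos\theta+x_i\sin\theta)$. Then $\|G\|_2=1$, and the squared $L_2$-norms of the homogeneous parts of $G$ form a binomial distribution with mean $\lambda$. Let $g$ be the part of $G$ of degree at most $d/2$. By Chebyshev's inequality, $\|G-g\|_2^2\le1/128$.

Under the probability density $G^2=\prod_i(1+x_i\sin2\theta)$, the variable $Z=m^{-1/2}\sum_ix_i$ has mean $\zeta=2\sqrt\lambda\cos\theta>2$ and variance at most 1. Hence the set $A=\{Z\ge\zeta-2\}$ satisfies

$$\|g1_A\|_2\ge\sqrt{3/4}-\sqrt{1/128}>\|g\|_2/\sqrt2 .$$

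So $A$ violates (4) for the regression function $f=g^2$. Since $\zeta^2/2\ge2\lambda-1/2$ and $\zeta\le\sqrt{2d}$, Hoeffding's inequality gives

$$\mu(A)\le e^{-(\zeta-2)^2/2}\le e^{-d+19\sqrt d}.\qquad\square$$

## 4. Conclusion.

For every hierarchical model in a complete, equally replicated factorial with at least 64 levels per factor, ℓ₁-regression withstands as many contaminated responses as any regression equivariant estimator can. Its breakdown point, $s$-stability, and $q$-strength are then determined by the smallest cell count. The same holds, with high probability, in randomized designs of polynomial size. Both results follow from a moment inequality whose constant is exact in every degree.

We have not tried to optimize the number 64. By Example 2, it cannot be replaced by 2 in Corollary 1. We do not know whether it can be replaced by 3. For $k^m$ factorials with $3\le k\le63$, our results establish optimality only under the condition of Proposition 2.
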